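\documentclass[a4paper,11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.7cm]{geometry}

\newcommand{\Q}{\mathbb Q}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\NN}{\mathbb N}
\newcommand{\bigO}{\mathrm{O}}
\newcommand{\mon}{\mathrm{v}}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\GL}{\mathrm{GL}}
\newcommand{\diag}{\mathrm{diag}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{problem}[theorem]{Problem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}

\title{Computing sums of squares decompositions over the integers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $n,d\geq 1$ and $D=\binom{n+d}{n}$, and let $f\in\Z[X_1,\ldots,X_n]$ have
degree at most $2d$ and coefficients of bit length at most $\tau$. We give a
deterministic algorithm which writes $f$ as a sum of squares in
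$\Z[X_1,\ldots,X_n]$, or reports that this is impossible, within
$\tau^{\bigO(1)}2^{\bigO(D^3\log^3D)}$ bit operations. When the degree is not
fixed, the decision problem is NP-complete, already for dense univariate
polynomials. The existence of a positive semidefinite Gram matrix with integer
entries characterizes these sums of squares if and only if $D\leq5$. The number
of squares needed in the worst case depends only on $D$, and up to constant
factors it lies between $D^2/\log^3D$ and $D^2\log^2D$. In particular, a
univariate sum of squares of degree $2d$ may need $d^{2+o(1)}$ squares
over $\Z$, although five suffice over $\Q$.

\medskip\noindent\textbf{Keywords:} integer sums of squares, Gram matrices,
convex integer programming, lattice reduction, complexity.
\end{abstract}

\section{Introduction}

\paragraph*{Motivation and problem statement.}
Let $n,d\geq1$ and $X=(X_1,\ldots,X_n)$, and let $\mon$ be the vector of the
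$D=\binom{n+d}{n}$ monomials of degree at most $d$. A \emph{Gram matrix} of a
polynomial $f$ of degree at most $2d$ is a real \emph{positive semidefinite}
matrix $M$ such that
\[
f=\mon^TM\,\mon .
\]
The Gram matrices of $f$ form a convex semi-algebraic set in an affine space of
dimension $k=\binom{D+1}{2}-\binom{n+2d}{n}$. This set has a rational point
exactly when $f$ is a sum of squares (SOS) in $\Q[X]$. Safey El Din and Zhi
\cite{SZ} used this to recognize rational SOS in
$\tau^{\bigO(1)}D^{\bigO(k^3)}$ bit operations, $\tau$ being the bit length of
the coefficients.

It is added in \cite[Remark 5.2]{SZ} that a search for integer points in the
same set, by the algorithm of Khachiyan and Porkolab \cite{KP}, recognizes the
SOS of $\Z[X]$ in $\tau^{\bigO(1)}D^{\bigO(k^4)}$ operations. This does not
follow. A sum of $r$ squares in $\Z[X]$ corresponds to a Gram matrix
\begin{equation}\label{eq:BtB}
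M=B^TB,\qquad B\in\Z^{r\times D},
\end{equation}
and Mordell \cite{Mo37} showed that the positive definite integer matrix $E_6$
has no such factorization. One may still hope that, in higher degree, the
freedom to choose $M$ removes the difficulty. Over $\Q$ this freedom is
considerable: every non-negative univariate polynomial is a sum of five squares
\cite{Po}.

\begin{problem}\label{pb}
For which $n$ and $d$ does an integer Gram matrix guarantee that $f$ is an SOS
in $\Z[X]$? In the other cases, at what cost can these SOS be recognized and
decomposed, and how many squares may be needed?
\end{problem}

\paragraph*{Main results.}
Condition \eqref{eq:BtB} is not convex, and $r$ is not given. Nevertheless the
problem can be solved in polynomial time for fixed $n$ and $d$, with a singly
exponential dependence on $D$. Throughout, implied constants are absolute and
$\log$ is the natural logarithm.

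\begin{theorem}\label{thm:algo}
Let $f\in\Z[X]$ have degree at most $2d$ and coefficients of bit length at most
$\tau$. A deterministic algorithm decides whether $f$ is an SOS in $\Z[X]$ in
$\tau^{\bigO(1)}2^{\bigO(D^3\log^3D)}$ bit operations. If so, it returns
$\bigO(D^2\log^2D+D\log\tau)$ polynomials $f_i\in\Z[X]$ with $f=\sum f_i^2$,
whose coefficients have bit length at most $\tau/2+D^{\bigO(1)}$.
\end{theorem}

We call a matrix as in \eqref{eq:BtB} a \emph{sum of $r$ squares}. Let $g(D)$
be the least $r$ such that every $D\times D$ matrix which is a sum of squares
is a sum of $r$ squares. Determining $g(D)$ is Mordell's analogue of Waring's
problem \cite{Mo30}.

\begin{theorem}\label{thm:length}
For all $n,d\geq1$, every SOS in $\Z[X]$ of degree at most $2d$ is a sum of
$g(D)$ squares in $\Z[X]$, and one of them is not a sum of fewer. There are
absolute constants $\gamma_1,\gamma_2>0$ such that
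\[
\gamma_1\,\frac{D^2}{\log^3D}\;\leq\; g(D)\;\leq\;\gamma_2\,D^2\log^2D
\qquad(D\geq2).
\]
\end{theorem}

So a univariate polynomial may need far more squares than it has coefficients.
The known values $g(D)=D+3$ for $D\leq5$ \cite{Mo30,Ko} and $g(6)=10$
\cite{KO97} give exact answers in small cases. Univariate SOS of degrees
$2,4,6,8,10$ need up to $5,6,7,8,10$ squares, and bivariate quartic SOS need up
to $10$.

\begin{theorem}\label{thm:gram}
Consider polynomials $f\in\Z[X]$ of degree at most $2d$.
\begin{enumerate}
\item All those having an integer Gram matrix are SOS in $\Z[X]$ if and only if
  $D\leq5$.
\item There is an integer $N=\bigO(D^2\log^2D)$, depending only on $D$, such
  that if $f$ has an integer Gram matrix, then $N'f$ is a sum of
  $\bigO(D\log^2D)$ squares in $\Z[X]$ for every integer $N'\geq N$.
\item Let $f$ be given by the list of all its $\binom{n+2d}{n}$ coefficients,
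  in binary. Deciding whether $f$ is an SOS in $\Z[X]$ is NP-complete when
  $n\geq1$ is fixed and $d$ varies, and when $d\geq1$ is fixed and $n$ varies.
  This remains true if an integer Gram matrix of $f$ is supplied.
\end{enumerate}
\end{theorem}

For $d=1$ we have $k=0$. Hence, unless $\mathrm{P}=\mathrm{NP}$, no algorithm
has cost $(\tau D)^{\bigO(1)}D^{\bigO(k^4)}$ on all inputs. The negative parts
of these theorems rest on the following fact (Proposition~\ref{prop:rigid}):
for all $n$ and $d$, every positive semidefinite integer matrix of size $D$ is,
after a unimodular change of basis, the only integer Gram matrix of some
polynomial.

\paragraph*{Prior works.}
Over $\Q$, the algorithm of \cite{SZ} was improved in \cite{GSZ}; see \cite{MS}
for polynomials in the interior of the SOS cone and \cite{GMV} for approximate
versions of the problem. Scheiderer \cite{Sc} found rational polynomials which
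are SOS over $\R$ and not over $\Q$. Over $\Z$, Choi, Dai, Lam and Reznick
\cite{CDLR} proved that no fixed number of squares suffices for univariate SOS
of all degrees. We know no earlier determination of the growth of this number
with the degree.

Explicit upper bounds for $g(D)$ were given by Icaza \cite{Ic} and by Kim and
Oh \cite{KO05}. The best one we are aware of is $\ee^{\bigO(\sqrt D)}$, due to
Beli, Chan, Icaza and Liu \cite{BCIL}, and the lower bounds we are aware of are
linear in $D$. For quadratic forms, the multiplier in
Theorem~\ref{thm:gram}(2) was studied by Conway and Sloane \cite{CS}, who
showed that it must grow at least linearly. The upper bound in \cite{BCIL} is
again $\ee^{\bigO(\sqrt D)}$.

From \cite{Ic,KO05,BCIL} we take the plan of treating large forms directly and
lowering the rank of the others by removing squares. The polynomial bounds come
from measuring size with the dual Korkine--Zolotarev bases of \cite{LLS}, and
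from an exact integer version of Cholesky factorization, whose rounding is in
the spirit of Babai's nearest plane method \cite{Ba}. Generators of the
semigroup of positive semidefinite integer matrices are studied in
\cite{DMXZ}. For semigroups generated by the integer points of a polytope,
Goemans and Rothvoss \cite{GR} gave a polynomial time algorithm in fixed
dimension.

\paragraph*{Structure of the paper.}
Section~\ref{sec:prelim} collects facts on convex integer programming and
reduction of quadratic forms. Section~\ref{sec:algo} presents the algorithm and
proves its correctness, together with the upper bound on $g(D)$. Its cost is
estimated in Section~\ref{sec:complexity}. Section~\ref{sec:sos} constructs
polynomials with a prescribed integer Gram matrix and completes the proofs of
Theorems~\ref{thm:length} and~\ref{thm:gram}.

\section{Preliminaries}\label{sec:prelim}

\subsection{Gram matrices and integer points in convex sets}

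If $f=\sum f_i^2$ has degree at most $2d$, then $\deg f_i\leq d$, since the
terms of top degree cannot cancel. Hence $f$ is a sum of $r$ squares in $\Z[X]$
if and only if one of its Gram matrices is a sum of $r$ squares. Note also that
$n,d<D$.

\begin{lemma}\label{lem:bound}
Let $p=(p_1,\ldots,p_D)^T$ be a basis of the real polynomials of degree at most
$d$, and let $f=p^TMp$ with $M\succeq0$. Suppose that $c_j^2\leq C$ for all $j$
whenever $u=\sum c_jp_j$ satisfies $u^2\leq f$ on $\R^n$. Then $|M_{ij}|\leq C$
for all $i,j$.

If $p=\mon$ and $f$ has integer coefficients of bit length at most $\tau$, the
assumption holds with $C=2^{\tau+D^{\bigO(1)}}$.
\end{lemma}

\begin{proof}
If $M_{jj}\neq0$, then $u=(Mp)_j/\sqrt{M_{jj}}$ satisfies $u^2\leq f$ by the
Cauchy--Schwarz inequality, and $c_j^2=M_{jj}$. This bounds the diagonal, hence
all entries. For the second claim, a polynomial of degree at most $d$ is
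determined by its values at the $D$ points $\alpha\in\NN^n$ with
$|\alpha|\leq d$. The evaluation matrix has integer entries at most $d^d$, and
$u(\alpha)^2\leq f(\alpha)\leq2^\tau D^2d^{2d}$. Cramer's rule gives the bound.
\end{proof}

We use the Lenstra--Kannan algorithm \cite{Ka} in its version for convex sets
given by a separation procedure; see \cite[Chapter 7]{Da}, and also
\cite{GLS,Bas}.

\begin{proposition}\label{prop:ip}
Let ${\cal S}\subset[-2^\sigma,2^\sigma]^\nu$ be closed and convex. Suppose
given a procedure which, for $y\in\Q^\nu$, either confirms that $y\in{\cal S}$
or returns a rational linear inequality valid on ${\cal S}$ and violated at
$y$, in time polynomial in $\sigma$, $\nu$ and the length of $y$. Then a
deterministic function {\sf IntegerPoint} finds a point of ${\cal S}\cap\Z^\nu$,
or reports that there is none, in $\sigma^{\bigO(1)}\nu^{\bigO(\nu)}$ bit
operations.
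\end{proposition}

For a linear matrix inequality, symmetric Gaussian elimination provides such a
procedure. If the matrix $A$ obtained at $y$ is not positive semidefinite, it
finds in polynomial time a rational vector $z$ with $z^TAz<0$.

\subsection{Reduction of quadratic forms}

We identify a symmetric $m\times m$ matrix $M$ with the form $M(Y)=Y^TMY$, and
call the form \emph{integral} if $M$ has integer entries. Thus
\eqref{eq:BtB} says that $M(Y)$ is a sum of $r$ squares of linear forms with
integer coefficients. This property is invariant under $\GL_m(\Z)$.

Let $M$ be positive definite, and let $M_{[l]}$ be its leading $l\times l$
block. Completing squares gives
\[
M(Y)=\sum_{j=1}^m\delta_j\ell_j^2,\qquad \ell_j=Y_j+\sum_{l>j}\mu_{jl}Y_l .
\]
We call $\delta_1,\ldots,\delta_m$ the \emph{pivots} of $M$. They satisfy
$\det M_{[l]}=\delta_1\cdots\delta_l$ and
\begin{equation}\label{eq:pivot}
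\delta_l=\min\{M(y)\;:\;y\in\R^m,\ y_l=1,\ y_{l+1}=\cdots=y_m=0\}.
\end{equation}
The last diagonal entry of $M_{[l]}^{-1}$ is $1/\delta_l$. We say that $M$ is
\emph{reduced} if
\begin{equation}\label{eq:reduced}
b^TM_{[l]}^{-1}b\geq1/\delta_l\qquad\text{for all }l\leq m
\text{ and all }b\in\Z^l\setminus\{0\}.
\end{equation}
This holds when the dual basis, read backwards, is a Korkine--Zolotarev basis.
Splitting off the kernel by a Hermite normal form and applying Kannan's
reduction algorithm \cite{Ka} to the dual lattice gives the following.

\begin{proposition}\label{prop:reduce}
Let $M\succeq0$ be an integer matrix of size $D$ with entries of bit length at
most $\sigma$. A function {\sf Reduce} computes, in
$\sigma^{\bigO(1)}D^{\bigO(D)}$ bit operations, a matrix $U\in\GL_D(\Z)$ of
length $(\sigma D)^{\bigO(1)}$ such that $U^TMU=\diag(M',0)$ with $M'$ positive
definite and reduced.
\end{proposition}

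We set $\lambda=3+\lceil\log_2D\rceil\geq4$. The next inequalities are
essentially those of \cite{LLS}.

\begin{lemma}\label{lem:lls}
Let $M$ be reduced of size $m\leq D$. For $1\leq j\leq l\leq m$,
\[
\delta_l\geq\frac{(\det M_{[l]})^{1/l}}{D}\qquad\text{and}\qquad
\delta_j\leq\ee^{\lambda^2}\delta_l .
\]
\end{lemma}

\begin{proof}
Let $t=l-j+1$. The last $t\times t$ block of $M_{[l]}^{-1}$ has determinant
$(\delta_j\cdots\delta_l)^{-1}$. By Minkowski's theorem it takes a value at
most $t(\delta_j\cdots\delta_l)^{-1/t}$ at a non-zero integer vector. So
\eqref{eq:reduced} gives $\delta_l\geq(\delta_j\cdots\delta_l)^{1/t}/t$. The
case $j=1$ is the first claim.

Fix $j$ and let $s_t$ be the mean of $\log\delta_j,\ldots,\log\delta_{j+t-1}$.
We have shown that $s_t\leq\log\delta_{j+t-1}+\log t$. As
$\log\delta_{j+t-1}=ts_t-(t-1)s_{t-1}$, this gives
$s_{t-1}\leq s_t+(\log t)/(t-1)$ for $t\geq2$. Summing,
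\[
\log\delta_j=s_1\leq\log\delta_l+\log D+(1+\log D)\log D
\leq\log\delta_l+\lambda^2.\qedhere
\]
\end{proof}

\section{Algorithm and correctness}\label{sec:algo}

\subsection{Description of the algorithm}

Let $c$ be the absolute positive integer fixed in the proof of
Lemma~\ref{lem:large} below, and put
\[
T=cD\lambda^2,\qquad N=DT=\bigO(D^2\log^2D).
\]
The algorithm relies on two properties of $N$.

\begin{proposition}\label{prop:N}
Let $R\succeq0$ be an integer matrix of size $D$.
\begin{enumerate}
\item For every integer $N'\geq N$, the matrix $N'R$ is a sum of
  $\bigO(D\lambda^2)$ squares.
\item If $R$ is a sum of squares, it is a sum of $N$ squares. In other words,
  $g(D)\leq N$.
\end{enumerate}
\end{proposition}

The proof of the first part yields a function {\sf SplitMultiple}, which takes
$R$ and returns an integer matrix $B'$ with $NR=B'^TB'$.

These properties allow us to relax the equation $M=B^TB$ to the two conditions
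$M\succeq B^TB$ and $M\equiv B^TB\pmod N$. The first is convex in $(M,B)$. The
second becomes linear once $B$ is known modulo $N$.

\medskip\noindent{\sf FindIntegerSquares}($f$).
\begin{enumerate}
\item For each $B_0\in\{0,\ldots,N-1\}^{N\times D}$ do
  \begin{enumerate}
  \item\label{step:set} Let ${\cal S}(B_0)$ be the set of pairs of real
    matrices $(V,W)$, with $V$ of size $N\times D$ and $W$ symmetric of size
    $D$, such that $B=B_0+NV$ and $M=B_0^TB_0+NW$ satisfy
    \[
    f=\mon^TM\,\mon,\qquad
    \begin{pmatrix}I_N&B\\B^T&M\end{pmatrix}\succeq0 .
    \]
  \item\label{step:ip} Call {\sf IntegerPoint} on ${\cal S}(B_0)$.
  \item\label{step:out} If a point is found, form $B$ and $M$, let
    $B'={\sf SplitMultiple}((M-B^TB)/N)$, and return the entries of $B\mon$
    and $B'\mon$.
  \end{enumerate}
\item Return {\sf false}.
\end{enumerate}

\begin{proposition}\label{prop:correct}
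If $f$ is an SOS in $\Z[X]$, then {\sf FindIntegerSquares} returns polynomials
of $\Z[X]$ whose squares add up to $f$. Otherwise it returns {\sf false}.
\end{proposition}

\subsection{Proof of correctness}

We first show that a reduced integral form with large pivots is a sum of few
squares. Cholesky factorization would subtract $\delta_1\ell_1^2$, but $\ell_1$
need not have integer coefficients. Instead we write $\delta_1=\sum a_i^2$ and
round the forms $a_i\ell_1$ so that the variable $Y_1$ still disappears
exactly.

\subsubsection*{Rounding.}

\begin{lemma}\label{lem:round}
Let $\beta\geq1$ and let $a=(a_1,\ldots,a_r)$ be positive integers with $a_1=1$
and $a_{i+1}\leq\beta a_i$. For every $z\in\R^r$ with $a\cdot z\in\Z$ there is
$\varepsilon\in\R^r$ such that $z+\varepsilon\in\Z^r$, $a\cdot\varepsilon=0$
and $|\varepsilon_i|\leq\beta$ for all $i$.
\end{lemma}

\begin{proof}
For $i=r,\ldots,1$, choose $\varepsilon_i\in\Z-z_i$ such that
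$|\sum_{j\geq i}a_j\varepsilon_j|\leq a_i/2$. Then
$a_i|\varepsilon_i|\leq(a_i+a_{i+1})/2\leq\beta a_i$, where $a_{r+1}=0$.
Finally $a\cdot\varepsilon$ is an integer of absolute value at most $1/2$.
\end{proof}

\begin{lemma}\label{lem:split}
Let $\delta\geq2$ be an integer and $\beta=\lceil\delta^{1/\lambda^2}\rceil$.
There is a vector $a$ as in Lemma~\ref{lem:round} with $\sum a_i^2=\delta$ and
$r\leq\lambda^2/2+5$. One with $r=\bigO(\lambda^2+\log\log\delta)$ can be
computed in deterministic polynomial time. In both cases
\[
r\beta^2\leq\varphi(\delta):=c_1\lambda^2\delta^{3/\lambda^2},
\]
where $c_1$ is an absolute constant.
\end{lemma}

\begin{proof}
Start with $1,\beta,\ldots,\beta^t$, where $t$ is maximal such that
$\rho=\delta-\sum_{i=0}^t\beta^{2i}\geq0$. Then $t\leq\lambda^2/2$ and
$\rho<\beta^{2t+2}$. Write $\rho$ as a sum of squares of positive integers, and
append these integers in decreasing order. They are less than $\beta^{t+1}$, so
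the conditions on $a$ hold. By Lagrange's theorem at most four are needed.
Alternatively, subtract the largest possible square repeatedly. Each step
replaces $\rho$ by at most $2\sqrt\rho$, which gives the second value of $r$.
In both cases $r=\bigO(\lambda^2\delta^{1/\lambda^2})$, because
$\log\delta\leq\lambda^2\delta^{1/\lambda^2}$. It remains to note that
$\beta\leq2\delta^{1/\lambda^2}$.
\end{proof}

\subsubsection*{Forms with large pivots.}

\begin{lemma}\label{lem:step}
Let $M$ be a positive definite integral form with pivots
$\delta_1,\ldots,\delta_m$. Suppose that $\delta_1\geq2$ and
$\varphi(\delta_1)\sum_{l\geq2}1/\delta_l\leq1/2$. Let $r$ be the length of a
vector given by Lemma~\ref{lem:split} for the integer $\delta_1=M_{11}$. Then
\[
M=L_1^2+\cdots+L_r^2+M'(Y_2,\ldots,Y_m),
\]
where the $L_i$ are linear forms with integer coefficients, and $M'$ is a
positive definite integral form whose pivots $\delta'_2,\ldots,\delta'_m$
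satisfy $\delta_l-2\varphi(\delta_1)\leq\delta'_l\leq\delta_l$.
\end{lemma}

\begin{proof}
Let $a$ be that vector. We construct $L=(L_1,\ldots,L_r)$ as
\[
L=a\,\ell_1+\sum_{l\geq2}\varepsilon^{(l)}\ell_l,\qquad
a\cdot\varepsilon^{(l)}=0,\qquad\|\varepsilon^{(l)}\|^2\leq\varphi(\delta_1).
\]
The coefficient of $Y_1$ in $L$ is $a$. For $l\geq2$, the coefficient of $Y_l$
is $z^{(l)}+\varepsilon^{(l)}$, where
$z^{(l)}=\mu_{1l}a+\sum_{1<j<l}\mu_{jl}\varepsilon^{(j)}$. If the earlier
$\varepsilon^{(j)}$ are orthogonal to $a$, then
$a\cdot z^{(l)}=\delta_1\mu_{1l}=M_{1l}\in\Z$. So Lemma~\ref{lem:round}
provides $\varepsilon^{(2)},\ldots,\varepsilon^{(m)}$ in turn, and $L$ has
integer coefficients. By orthogonality, the integral form $M'=M-\|L\|^2$ equals
\[
M'=\sum_{j\geq2}\delta_j\ell_j^2-\Big\|\sum_{j\geq2}\varepsilon^{(j)}\ell_j\Big\|^2.
\]
It does not involve $Y_1$. For any $J\subset\{2,\ldots,m\}$, the
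Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:cs}
\Big\|\sum_{j\in J}\varepsilon^{(j)}\ell_j\Big\|^2
\leq\Big(\sum_{j\in J}\frac{\|\varepsilon^{(j)}\|^2}{\delta_j}\Big)
\sum_{j\in J}\delta_j\ell_j^2\leq\frac12\sum_{j\in J}\delta_j\ell_j^2 .
\end{equation}
Hence $M'$ is positive definite, and $\delta'_l\leq\delta_l$ by
\eqref{eq:pivot}. At a point with $y_l=1$ and $y_{l+1}=\cdots=y_m=0$ we have
$\ell_l=1$ and $\ell_j=0$ for $j>l$. There \eqref{eq:cs} gives
\[
\Big\|\sum_{j\geq2}\varepsilon^{(j)}\ell_j\Big\|^2
\leq2\|\varepsilon^{(l)}\|^2+2\Big\|\sum_{1<j<l}\varepsilon^{(j)}\ell_j\Big\|^2
\leq2\varphi(\delta_1)+\sum_{1<j<l}\delta_j\ell_j^2 .
\]
So $M'\geq\delta_l-2\varphi(\delta_1)$ at all such points, and \eqref{eq:pivot}
gives the lower bound.
\end{proof}

\begin{lemma}\label{lem:large}
A reduced integral form in $m\leq D$ variables whose pivots are all at least
$T$ is a sum of at most $m(\lambda^2/2+5)$ squares.
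\end{lemma}

\begin{proof}
Since $\lambda\geq4$, $D\leq2^\lambda$ and $\lambda^2\leq2^\lambda$, we have
$T^{3/\lambda^2}\leq T^{1/\lambda}\leq4c^{1/4}$. Hence
$\varphi(T)/T\leq4c_1c^{-3/4}/D$. Fix $c$ such that
$4c_1\ee^3c^{-3/4}\leq1/4$. The function $\varphi$ increases and
$\varphi(\delta)/\delta$ decreases. By Lemma~\ref{lem:lls}, the pivots of the
given form therefore satisfy
\begin{equation}\label{eq:budget}
\varphi(\delta_j)\leq\ee^3\varphi(\delta_l)\leq\frac{\delta_l}{4D}
\qquad(j\leq l).
\end{equation}
We eliminate $Y_1,\ldots,Y_m$ in turn by Lemma~\ref{lem:step}. We claim that
just before $Y_j$ is eliminated, the current pivots satisfy
\[
\Big(1-\frac{j-1}{2D}\Big)\delta_l\leq\delta'_l\leq\delta_l\qquad(l\geq j).
\]
This is true for $j=1$. If it holds for $j$, then $\delta'_l\geq\delta_l/2\geq2$,
and \eqref{eq:budget} gives $\varphi(\delta'_j)/\delta'_l\leq1/(2D)$. So
Lemma~\ref{lem:step} applies. It lowers $\delta'_l$ by at most
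$2\varphi(\delta'_j)\leq\delta_l/(2D)$, which proves the claim for $j+1$. Each
step uses at most $\lambda^2/2+5$ squares.
\end{proof}

\subsubsection*{The general case.}

\begin{proof}[Proof of Proposition~\ref{prop:N}]
By Proposition~\ref{prop:reduce} we may assume that $R$ is positive definite
and reduced, of size $m\leq D$. Its leading minors are positive integers, so
its pivots $\delta_l$ are at least $1/D$ by Lemma~\ref{lem:lls}. Then $N'R$ is
reduced with pivots at least $T$, and Lemma~\ref{lem:large} proves the first
part.

For the second part, we show by induction on the rank $m$ that $mT$ squares
suffice. The case $m=0$ is trivial. If all pivots of $R$ are at least $T$, we
use Lemma~\ref{lem:large}, as $\lambda^2/2+5\leq T$. Otherwise $\delta_l<T$ for
some $l$. Write $R=B^TB$ with $B$ an integer matrix, and let $b_i\in\Z^l$
consist of the first $l$ entries of the $i$-th row of $B$. Since
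$R_{[l]}=\sum b_ib_i^T$, taking a trace gives
\[
\sum_ib_i^TR_{[l]}^{-1}b_i=l .
\]
By \eqref{eq:reduced}, each non-zero $b_i$ contributes more than $1/T$. So
fewer than $lT$ rows have $b_i\neq0$. The remaining rows define a sum of
squares of rank at most $m-l$, which by induction is a sum of $(m-l)T$ squares.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:correct}]
The matrix inequality in Step~(\ref{step:set}) is equivalent to
$M-B^TB\succeq0$. At an integer point of ${\cal S}(B_0)$ we also have
$M\equiv B_0^TB_0\equiv B^TB\pmod N$. So the call to {\sf SplitMultiple} is
valid, $M=B^TB+B'^TB'$, and the output of Step~(\ref{step:out}) is a
decomposition of $f$.

Conversely, suppose that $f$ is an SOS in $\Z[X]$. By
Proposition~\ref{prop:N}(2) it has a Gram matrix $M=B^TB$ with
$B\in\Z^{N\times D}$. If $B_0$ is the reduction of $B$ modulo $N$, then $(B,M)$
comes from an integer point of ${\cal S}(B_0)$. So the algorithm does not
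return {\sf false}.
\end{proof}

\section{Complexity}\label{sec:complexity}

Theorem~\ref{thm:algo} follows from Proposition~\ref{prop:correct} and the next
statement.

\begin{proposition}\label{prop:cost}
{\sf FindIntegerSquares} performs $\tau^{\bigO(1)}2^{\bigO(D^3\log^3D)}$ bit
operations. A decomposition that it returns has
$\bigO(D^2\log^2D+D\log\tau)$ terms, with coefficients of bit length at most
$\tau/2+D^{\bigO(1)}$.
\end{proposition}

We first estimate the cost of Step~(\ref{step:out}).

\begin{lemma}\label{lem:cost}
If the entries of $R$ have bit length at most $\sigma$, then
{\sf SplitMultiple}$(R)$ performs $\sigma^{\bigO(1)}D^{\bigO(D)}$ bit
operations and returns a matrix with $\bigO(D\lambda^2+D\log\sigma)$ rows.
\end{lemma}

\begin{proof}
The function calls {\sf Reduce}, applies the proof of Lemma~\ref{lem:large} to
the reduced form of $NR$, and returns to the original basis. It uses the
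deterministic variant of Lemma~\ref{lem:split}, which obeys the same bound
$\varphi$. The reduced form has entries of length $(\sigma D)^{\bigO(1)}$. So
have all later forms, since they are integral, positive semidefinite and
obtained from it by subtracting squares. Within one step, the $\mu_{jl}$ are
quotients of minors of the current matrix, and the $\varepsilon^{(l)}$ have
entries bounded by $\beta$, with denominators dividing the product of those of
the $\mu_{jl}$. So each of the at most $D$ steps takes polynomial time and
produces $\bigO(\lambda^2+\log(\sigma D))$ rows.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:cost}]
The set ${\cal S}(B_0)$ lies in a space of dimension
$\nu=ND+\binom{D+1}2=\bigO(D^3\log^2D)$. At each of its points, $M$ is a Gram
matrix of $f$ and $B_{ij}^2\leq M_{jj}$. By Lemma~\ref{lem:bound},
Proposition~\ref{prop:ip} applies with $\sigma=\tau+D^{\bigO(1)}$. So
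Step~(\ref{step:ip}) costs $\tau^{\bigO(1)}\nu^{\bigO(\nu)}$ bit operations. It
is executed at most $N^{ND}\leq\nu^\nu$ times, and
$\nu^{\bigO(\nu)}=2^{\bigO(D^3\log^3D)}$. Step~(\ref{step:out}) is executed at
most once. Lemma~\ref{lem:cost} bounds its cost and the number of terms it adds
to the $N$ entries of $B\mon$. Each output polynomial satisfies $f_i^2\leq f$,
so Lemma~\ref{lem:bound} bounds its coefficients.
\end{proof}

\section{Integer sums of squares}\label{sec:sos}

\subsection{Polynomials with a prescribed integer Gram matrix}

\begin{proposition}\label{prop:rigid}
Let $n,d\geq1$ and let $Q\succeq0$ be an integer matrix of size
$D=\binom{n+d}n$. There is $U\in\GL_D(\Z)$ such that $U^TQU$ is the only
integer Gram matrix of $f=\mon^TU^TQU\mon$. It can be computed in time
polynomial in $D$ and the length of $Q$.
\end{proposition}

We choose a $\Z$-basis $p=U\mon$ whose elements are all very close to multiples
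of one polynomial $h$ with many real zeros. Evaluation at these zeros bounds
the Gram matrices of $f$ in the basis $p$. Evaluation at the origin then
distinguishes the integer matrices within that bound.

Write $\|u\|_1$ for the sum of the absolute values of the coefficients of $u$,
and let
\[
\Delta=\prod_{i=2}^{d+1}(1-iX_1).
\]

\begin{lemma}\label{lem:zeros}
One can compute in time $D^{\bigO(1)}$ an integer $\Gamma\geq1$ and a rational
number $\eta\in(0,1)$ with the following property. Let $h$ and $e$ be real
polynomials of degree at most $d$ with $\|h-\Delta\|_1<\eta^d$ and $e(0)=0$.
Then $h$ has a zero $\xi'\in[0,1]^n$ such that $\|e\|_1\leq2\Gamma|e(\xi')|$.
\end{lemma}

\begin{proof}
Let $\Xi$ be the set of points $(1/i,\alpha/d)$ with $2\leq i\leq d+1$,
$\alpha\in\NN^{n-1}$ and $|\alpha|\leq d$. A polynomial of degree at most $d$
which vanishes on $\Xi$ vanishes on the $d$ hyperplanes $X_1=1/i$. It is thus a
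constant multiple of $\Delta$, and it is zero if it also vanishes at the
origin. A left inverse of the evaluation matrix therefore gives $\Gamma$ such
that $\|e\|_1\leq\Gamma\max_\Xi|e|$ for all $e$ as in the statement. Put
$\eta=1/(2\Gamma(d+1)^2)$.

Let $\xi\in\Xi$ attain the maximum. The numbers $1/i$ are more than $2\eta$
apart. So at the two points $\xi\pm(\eta,0,\ldots,0)$ of $[0,1]^n$, the values
of $\Delta$ have opposite signs and absolute value at least $\eta^d$. Hence $h$
has a zero $\xi'$ between them. We have
$|e(\xi)-e(\xi')|\leq d\eta\|e\|_1\leq\|e\|_1/(2\Gamma)$, and the claim
follows.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:rigid}]
Let $t$ be the trace of $Q$. For $1\leq j\leq D$ put $s_j=2D^2(j-1)+(j-1)^2$.
The sums $s_i+s_j$ with $i\leq j$ are distinct, since division by $2D^2$
recovers both $(i-1)+(j-1)$ and $(i-1)^2+(j-1)^2$. Define
\[
C=64\Gamma^2tD,\qquad H=4C+2,\qquad K=H^{2s_D+1}+\lceil2\eta^{-d}\rceil,
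\]
and $K_j=K+H^{s_j-s_{j-1}}$ for $2\leq j\leq D$. Then $K\leq K_j\leq2K$. Let
$m_2,\ldots,m_D$ be the non-constant monomials of degree at most $d$, and set
\[
p_1=\Delta,\qquad p_j=m_j+K_jp_{j-1}\quad(2\leq j\leq D).
\]
As $\Delta(0)=1$, we have $p=U\mon$ with $U\in\GL_D(\Z)$, and $U$ is computed
in polynomial time. Let $f=p^TQp$. We must show that $f=p^TMp$, with
$M\succeq0$ an integer matrix, forces $M=Q$.

\smallskip\emph{The entries of $M$ are bounded by $C$.}
Let $\kappa_j=p_j(0)=K_2\cdots K_j$ and $h=p_D/\kappa_D$. From
$p_j/\kappa_j=\Delta+\sum_{2\leq l\leq j}m_l/\kappa_l$ we get
\[
p_j=\kappa_jh-\rho_j,\qquad\rho_j=\sum_{l>j}\frac{\kappa_j}{\kappa_l}\,m_l,
\qquad\|\rho_j\|_1\leq\frac2K .
\]
In particular $\|h-\Delta\|_1=\|\rho_1\|_1<\eta^d$.

Let $u=\sum c_jp_j$ be a real polynomial with $u^2\leq f$, so that
$u^2\leq t\sum p_j^2$ on $\R^n$. Then $u=u(0)h-e$, where $e=\sum c_j\rho_j$
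vanishes at the origin. At a zero of $h$ in $[0,1]^n$ we have $|p_j|\leq2/K$,
hence $|e|=|u|\leq2\sqrt{tD}/K$. Lemma~\ref{lem:zeros} gives
\[
\|e\|_1\leq4\Gamma\sqrt{tD}/K .
\]
Let $e_l$ be the coefficient of $m_l$ in $e$, and $e_1=0$. Then
$\kappa_le_l=\sum_{j<l}c_j\kappa_j$, while $u(0)=\sum_{j\leq D}c_j\kappa_j$.
Taking differences,
\[
c_j=K_{j+1}e_{j+1}-e_j\quad(j<D),\qquad c_D=u(0)/\kappa_D-e_D .
\]
As $K_{j+1}\leq2K$ and $|u(0)|\leq\sqrt{tD}\,\kappa_D$, we obtain
$|c_j|\leq8\Gamma\sqrt{tD}=\sqrt C$ for all $j$. By Lemma~\ref{lem:bound}, the
entries of $M$ and of $Q$ are at most $C$ in absolute value.

\smallskip\emph{The matrix $M$ equals $Q$.}
Let $E=M-Q$. Evaluating $p^TEp=0$ at the origin and using
$\kappa_j\equiv H^{s_j}\pmod K$, we find
\[
\sum_iE_{ii}H^{2s_i}+\sum_{i<j}2E_{ij}H^{s_i+s_j}\equiv0\pmod K .
\]
The exponents are distinct, and the coefficients are integers of absolute value
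at most $4C<H$. The sum therefore has absolute value less than $H^{2s_D+1}<K$,
so it is zero. If $E\neq0$, its lowest non-zero coefficient would be divisible
by $H$, which is impossible.
\end{proof}

\subsection{The number of squares}

\begin{proposition}\label{prop:lower}
There is $\gamma_1>0$ such that $g(D)\geq\gamma_1D^2/\log^3D$ for all $D\geq2$.
\end{proposition}

We show that sums of squares of a given small trace are too numerous to arise
from matrices $B$ with few rows. The count uses the fact that a sparse random
hypergraph is almost determined by the pairs it covers; reconstruction of this
kind is studied in \cite{BGP}.

\begin{proof}
We may assume that $D$ is large. Put $w=\lceil\log D\rceil$,
$q=\lfloor D/w\rfloor$ and $r=\lfloor q^2/w\rfloor$. Label $wq$ of the
variables as $Y_{j,a}$ with $1\leq j\leq w$ and $1\leq a\leq q$. To a word
$y\in\{1,\ldots,q\}^w$ attach the linear form $L_y=\sum_jY_{j,y_j}$. For a
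sequence $y^1,\ldots,y^r$ of words, the form $Q=\sum_iL_{y^i}^2$ has trace
$t=wr$. Call a word $z$ \emph{compatible} with $Q$ if every monomial
$Y_{j,z_j}Y_{l,z_l}$ with $j<l$ occurs in $Q$. Each $y^i$ is compatible
with~$Q$.

Choose the $y^i$ independently and uniformly at random, and fix $z$. Let $A_i$
be the number of positions where $y^i$ and $z$ agree, and let
$\psi(a)=(w-2)\binom a2/\binom w2$. If $z$ is compatible with $Q$, then
$\sum_i\binom{A_i}2\geq\binom w2$, that is, $\sum_i\psi(A_i)\geq w-2$. Markov's
inequality for $\prod_iq^{\psi(A_i)}$ gives
\begin{equation}\label{eq:markov}
\Pr(z\text{ is compatible})\leq
q^{2-w}\Big(1+\sum_{a=2}^w\binom waq^{\psi(a)-a}\Big)^r .
\end{equation}
The quadratic polynomial $\psi(a)-a+2$ has leading coefficient at least
$1/(2w)$. It is at most $2/w$ at $a=2$ and vanishes at $a=w$. So for
$2\leq a\leq w$ and $b=\min(a-2,w-a)$,
\[
\psi(a)-a+2\leq\frac2w-\frac{(a-2)(w-a)}{2w}\leq\frac2w-\frac b8 .
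\]
Moreover $\binom wa\leq w^{b+2}$, $q^{2/w}\leq\ee^2$, and $wq^{-1/8}\leq1/2$
for large $D$. Each value of $b$ occurs at most twice, so the sum in
\eqref{eq:markov} is at most $4\ee^2w^2/q^2\leq30w^2/q^2$. The expected number
of compatible words is therefore at most $q^2\ee^{30w}\leq\ee^{32w}$.

It follows that at least half of the $q^t$ sequences give a form with at most
$\ee^{33w}$ compatible words. Such a form arises from at most $\ee^{33t}$
sequences. Hence there are at least $\frac12(q\ee^{-33})^t$ distinct sums of
squares of trace $t$.

Each of them is $B^TB$ for an integer matrix $B$ of size $g(D)\times D$. The
squares of the entries of $B$ add up to $t$, so their absolute values add up to
at most $t$. The number of such matrices is at most
\[
2^t\binom{Dg(D)+t}{t}\leq\Big(2\ee\Big(1+\frac{Dg(D)}t\Big)\Big)^t .
\]
Thus $1+Dg(D)/t\geq q/(4\ee^{34})$. This proves the claim, since
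$qt/D\sim D^2/\log^3D$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:length}]
An SOS of degree at most $2d$ has a Gram matrix which is a sum of squares,
hence of $g(D)$ squares. Conversely, let $Q$ be a sum of $g(D)$ squares and not
of fewer, and let $f$ be given by Proposition~\ref{prop:rigid}. Then $f$ is an
SOS in $\Z[X]$. A decomposition of $f$ into $r$ squares gives an integer Gram
matrix $B^TB$, which must be $U^TQU$. So $Q$ is a sum of $r$ squares, and
$r\geq g(D)$. The bounds on $g(D)$ are Propositions~\ref{prop:N}(2)
and~\ref{prop:lower}.
\end{proof}

Far enough inside the real SOS cone, the only obstruction is modulo $2$, and
far fewer squares suffice.

\begin{proposition}
Let $f\in\Z[X]$ have degree at most $2d$. Suppose that $f$ is a square modulo
$2$ and that $f-(N+2D)\,\mon^T\mon$ is an SOS in $\R[X]$. Then $f$ is a sum of
$\bigO(D\log^2D)$ squares in $\Z[X]$.
\end{proposition}

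\begin{proof}
Take a real Gram matrix $M\succeq(N+2D)I$ of $f$. Each entry $M_{ij}$ with
$i\leq j$ contributes to exactly one coefficient of $f$. The coefficient of a
square monomial is a combination of entries with weights $(1,2,\ldots,2)$. Any
other coefficient is even, and its half is a combination with weights
$(1,\ldots,1)$. By Lemma~\ref{lem:round} we can make $M$ an integer matrix,
moving each entry by at most $2$ and keeping $f=\mon^TM\mon$. Then
$M\succeq NI$, so $\det(U^TMU)_{[l]}\geq N^l$ for all $U\in\GL_D(\Z)$ and all
$l$. By Lemma~\ref{lem:lls}, a reduced form equivalent to $M$ has pivots at
least $N/D=T$, and Lemma~\ref{lem:large} applies.
\end{proof}

\subsection{Hardness of recognition}

We reduce from the following NP-complete problem \cite{GJ}. Given distinct
three-element subsets $J_1,\ldots,J_s$ of $\{1,\ldots,3q\}$, decide whether
there is an \emph{exact cover}, that is, a subfamily which partitions
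$\{1,\ldots,3q\}$. Take variables $Y_1,\ldots,Y_s$, $Z_0,\ldots,Z_{3q}$ and
$W$, and put
\[
P_i=Z_0+\sum_{j\in J_i}Z_j,\qquad P=qZ_0+\sum_{j=1}^{3q}Z_j,\qquad
Q=\sum_{i=1}^s\big(Y_i^2+(Y_i+P_i+W)^2\big)-2WP .
\]

\begin{lemma}\label{lem:cover}
The integral form $Q$ is a sum of squares of linear forms with integer
coefficients if and only if there is an exact cover.
\end{lemma}

\begin{proof}
A set $I$ of indices gives an exact cover if and only if $\sum_{i\in I}P_i=P$.
In that case we obtain a decomposition of $Q$ by applying, for $i\in I$, the
identity
\begin{equation}\label{eq:switch}
Y_i^2+(Y_i+P_i+W)^2-2WP_i=(Y_i+P_i)^2+(Y_i+W)^2 .
\end{equation}

Conversely, take a decomposition of $Q$. The coefficient of $Y_i^2$ is $2$, so
$Y_i$ occurs in exactly two of the linear forms, with coefficients $\pm1$. The
corresponding signed sum of these two forms is
$\frac12\partial Q/\partial Y_i=2Y_i+P_i+W$. For $i\neq l$, the variables $Y_i$
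and $Y_l$ cannot share exactly one form, since $Y_iY_l$ does not occur in $Q$.
They cannot share both, since $P_i\not\equiv P_l\pmod2$. After changes of sign,
the forms containing $Y_i$ are therefore $Y_i+F_i$ and $Y_i+G_i$, where $F_i$
and $G_i$ involve only $W$ and the $Z_j$, and $F_i+G_i=P_i+W$.

Let $V$ be $W$ or one of the $Z_j$. The coefficient of $V^2$ in $Q$ is the
number of indices $i$ such that $V$ occurs in $P_i+W$, and each such index
contributes at least $1$. So for these indices $V$ occurs in exactly one of
$F_i$ and $G_i$, with coefficient $1$, and it occurs nowhere else. In
particular all other linear forms of the decomposition are zero.

Say that $Z_0$ occurs in $F_i$. For $j\geq1$, the coefficient of $Z_0Z_j$ in
$Q$ is twice the number of sets containing $j$, so $Z_j$ never occurs in $G_i$.
Hence $(F_i,G_i)$ is $(P_i+W,0)$ or $(P_i,W)$. If $I$ is the set of indices of
the second kind, \eqref{eq:switch} gives $\sum_{i\in I}P_i=P$.
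\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:gram}]
(1) By the results of Mordell and Ko \cite{Mo30,Ko}, every positive definite
integral form in at most five variables is a sum of squares. By
Proposition~\ref{prop:reduce} the same holds for semidefinite forms, which
settles the case $D\leq5$. For $D\geq6$, apply Proposition~\ref{prop:rigid} to
$\diag(E_6,0)$, which is not a sum of squares \cite{Mo37}.

(2) This is Proposition~\ref{prop:N}(1).

(3) By Proposition~\ref{prop:N}(2) and Lemma~\ref{lem:bound}, an SOS has a
decomposition of length polynomial in $\tau$ and $D$. So the problem is in NP.
Given an instance of exact cover, form the matrix $Q$ of Lemma~\ref{lem:cover}.
If it is not positive semidefinite, there is no exact cover, and we replace $Q$
by $E_6$. Set whichever of $n$ and $d$ is free equal to the size of $Q$. Then
$D$ is at least that size and is polynomial in it. Pad $Q$ with zeros to size
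$D$. Proposition~\ref{prop:rigid} now gives, in polynomial time, a polynomial
$f$ together with its only integer Gram matrix. This $f$ is an SOS in $\Z[X]$
if and only if there is an exact cover.
\end{proof}

\begin{thebibliography}{99}\small

\bibitem{Ba} L.~Babai. On Lov\'asz' lattice reduction and the nearest lattice
point problem. \emph{Combinatorica} 6 (1986).

\bibitem{Bas} A.~Basu. Complexity of optimizing over the integers.
\emph{Math. Program.} 200 (2023).

\bibitem{BCIL} C.~N.~Beli, W.~K.~Chan, M.~I.~Icaza, J.~Liu. On a Waring's
problem for integral quadratic and hermitian forms. \emph{Trans. Amer. Math.
Soc.} 371 (2019).

\bibitem{BGP} G.~Bresler, C.~Guo, Y.~Polyanskiy. Thresholds for reconstruction
of random hypergraphs from graph projections. \emph{Proc. COLT} (2024).

\bibitem{CDLR} M.~D.~Choi, Z.~D.~Dai, T.~Y.~Lam, B.~Reznick. The Pythagoras
number of some affine algebras and local algebras. \emph{J. Reine Angew. Math.}
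336 (1982).

\bibitem{CS} J.~H.~Conway, N.~J.~A.~Sloane. Low-dimensional lattices V.
Integral coordinates for integral lattices. \emph{Proc. Roy. Soc. London A} 426
(1989).

\bibitem{Da} D.~Dadush. \emph{Integer programming, lattice algorithms, and
deterministic volume estimation}. PhD thesis, Georgia Institute of Technology,
2012.

\bibitem{DMXZ} J.~A.~De~Loera, B.~Marsters, L.~Xu, S.~Zhang. Integer points in
arbitrary convex cones: the case of the PSD and SOC cones. \emph{Proc. IPCO}
(2024).

\bibitem{GJ} M.~R.~Garey, D.~S.~Johnson. \emph{Computers and Intractability}.
Freeman, 1979.

\bibitem{GMV} N.~G\"artner, V.~Magron, F.~Vallentin. Sums of squares in
polynomial time. arXiv:2606.25118.

\bibitem{GR} M.~X.~Goemans, T.~Rothvoss. Polynomiality for bin packing with a
constant number of item types. \emph{J. ACM} 67 (2020).

\bibitem{GLS} M.~Gr\"otschel, L.~Lov\'asz, A.~Schrijver. \emph{Geometric
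Algorithms and Combinatorial Optimization}. Springer, 1988.

\bibitem{GSZ} Q.~Guo, M.~Safey El Din, L.~Zhi. Computing rational solutions of
linear matrix inequalities. \emph{Proc. ISSAC} (2013).

\bibitem{Ic} M.~I.~Icaza. Sums of squares of integral linear forms. \emph{Acta
Arith.} 74 (1996).

\bibitem{Ka} R.~Kannan. Minkowski's convex body theorem and integer
programming. \emph{Math. Oper. Res.} 12 (1987).

\bibitem{KP} L.~Khachiyan, L.~Porkolab. Integer optimization on convex
semialgebraic sets. \emph{Discrete Comput. Geom.} 23 (2000).

\bibitem{KO97} M.-H.~Kim, B.-K.~Oh. Representations of positive definite senary
integral quadratic forms by a sum of squares. \emph{J. Number Theory} 63
(1997).

\bibitem{KO05} M.-H.~Kim, B.-K.~Oh. Representations of integral quadratic forms
by sums of squares. \emph{Math. Z.} 250 (2005).

\bibitem{Ko} C.~Ko. On the representation of a quadratic form as a sum of
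squares of linear forms. \emph{Quart. J. Math.} 8 (1937).

\bibitem{LLS} J.~C.~Lagarias, H.~W.~Lenstra, C.~P.~Schnorr. Korkin--Zolotarev
bases and successive minima of a lattice and its reciprocal lattice.
\emph{Combinatorica} 10 (1990).

\bibitem{MS} V.~Magron, M.~Safey El Din. On exact Reznick, Hilbert--Artin and
Putinar's representations. arXiv:1811.10062.

\bibitem{Mo30} L.~J.~Mordell. A new Waring's problem with squares of linear
forms. \emph{Quart. J. Math.} 1 (1930).

\bibitem{Mo37} L.~J.~Mordell. The representation of a definite quadratic form
as a sum of two others. \emph{Ann. of Math.} 38 (1937).

\bibitem{Po} Y.~Pourchet. Sur la repr\'esentation en somme de carr\'es des
polyn\^omes \`a une ind\'etermin\'ee sur un corps de nombres alg\'ebriques.
\emph{Acta Arith.} 19 (1971).

\bibitem{SZ} M.~Safey El Din, L.~Zhi. Computing rational points in convex
semi-algebraic sets and SOS decompositions. INRIA Research Report 7045 (2009),
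arXiv:0910.2973.

\bibitem{Sc} C.~Scheiderer. Sums of squares of polynomials with rational
coefficients. \emph{J. Eur. Math. Soc.} 18 (2016).

\end{thebibliography}
\end{document}
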